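\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{a4,amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Thm]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\err}{err}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\LARGE\bf On the worst-case optimality of rational approximation for Markov functions of symmetric Toeplitz matrices}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $f$ be a Markov function and $A$ a real symmetric Toeplitz matrix with spectrum in an interval $[c,d]$ to the right of the singularities of $f$. A rational approximant $r$ of type $[m-1|m]$ gives an approximation $r(A)$ of $f(A)$ of displacement rank at most $2m$. We prove that, in the worst case over such $A$ of all orders, no other matrix of displacement rank at most $2m$ does better: the smallest possible error equals the error of best rational approximation on $[c,d]$. This holds for every $f$ and $m$, for the absolute error in the spectral norm and for the symmetrically scaled relative error. For $f(z)=z^{-\gamma}$, $0<\gamma<1$, matrices of order $4m+1$ already attain the worst relative error up to a factor $\mathcal O_\gamma(m^2)$. In contrast, every Markov function with singularities in $(-\infty,0]$ of the one-dimensional discrete Laplacian of order $n$ can be approximated to symmetrically scaled relative error $\delta\le 1/2$ with displacement rank $\mathcal O(\log^2(1/\delta))$, independently of $n$. For $z^{-\gamma}$ and large $n$ this order is sharp, whereas a function of the Laplacian needs displacement rank at least of order $\log n$.
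\end{abstract}

\section{Introduction and statement of the results}

Inverse square roots, fractional powers and logarithms of a Toeplitz matrix are in general not Toeplitz. Fast algorithms therefore replace them by nearby matrices of small displacement rank, and their cost grows with this rank. We ask how small the rank can be. Our setting is that of Beckermann, Bisch and Luce \cite{BBL}. Thus $f$ is a Markov function,
\begin{equation}\label{markov}
 f(z)=\int\frac{d\mu(x)}{z-x},\qquad \mu\ge0,\quad \supp(\mu)\subset[\alpha,\beta]\ \text{infinite},\quad -\infty\le\alpha<\beta<\infty ,
\end{equation}
and $A$ belongs to the set $\mathcal T_n$ of real symmetric Toeplitz matrices of order $n$ with spectrum in a fixed interval $[c,d]$, where $\beta<c<d<\infty$. The displacement rank of $X\in\mathbb C^{n\times n}$ is
\[
 \tau(X)=\rank S(X),\qquad S(X)=Z_1X-XZ_{-1},
\]
where $Z_\theta e_j=e_{j+1}$ for $j<n$ and $Z_\theta e_n=\theta e_1$. Given a positive continuous weight $w$ on $[c,d]$, we measure errors in the spectral norm by
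\begin{equation}\label{err}
 \err(X)=\bigl\|w(A)^{-1/2}\bigl(f(A)-X\bigr)w(A)^{-1/2}\bigr\| .
\end{equation}
The weight $w=1$ gives the absolute error, and $w=f$ gives what we call the relative error. For Hermitian $X$, a relative error $\le\delta$ means $(1-\delta)f(A)\preceq X\preceq(1+\delta)f(A)$. For functions $X$ of $A$ it equals the quantity $\|I-Xf(A)^{-1}\|$ used in \cite{BBL}; see Remark~\ref{rem_onesided} for other $X$. We want to compare
\[
 D_k(A)=\min_{X\in\mathbb C^{n\times n},\ \tau(X)\le k}\err(X)
 \qquad\text{and}\qquad
 E_m=\min_{r\in\mathcal R_{m-1,m}}\Bigl\|\frac{f-r}{w}\Bigr\|_{L^\infty([c,d])},
\]
where $\mathcal R_{m-1,m}$ consists of the real rational functions with numerator degree $\le m-1$ and denominator degree $\le m$.

Taking $X=r(A)$ shows that $D_{2m}(A)\le E_m$. For $w=f$, the explicit interpolants of \cite[Corollary~2.4]{BBL} give
\begin{equation}\label{apriori}
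 E_m\le\frac{8\rho^{2m}}{(1-2\rho^{2m})^2}\quad\text{if }2\rho^{2m}<1,\qquad
 \rho=\exp\Bigl(\frac{-1}{\capa([\alpha,\beta],[c,d])}\Bigr).
\end{equation}
These two facts underlie the rank and complexity bounds of \cite[Theorem~4.1]{BBL}. It is noted in \cite{BBL} that \eqref{apriori} is nearly sharp as a scalar estimate. The step $D_{2m}(A)\le E_m$, however, looks wasteful: a rational function has $2m$ free parameters, while a matrix of displacement rank $2m$ has about $4mn$.

Our main result, Theorem~\ref{thm_main}, says that in the worst case this step loses nothing. For every Markov function, every weight and every $m\ge1$,
\begin{equation}\label{main}
 \sup_n\ \sup_{A\in\mathcal T_n}D_{2m}(A)=E_m .
\end{equation}
The displacement rank needed in the worst case for a given precision is thereby determined up to one unit. The extremal matrices are built from circulants whose eigenvalues, and also whose multiplicities, are read off from the alternation points of the best rational approximant.

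The supremum in \eqref{main} is approached as $n\to\infty$. For the relative error and $f(z)=z^{-\gamma}$, $0<\gamma<1$, we show in Theorem~\ref{thm_small} that matrices of order $4m+1$ already force an error of at least $\sin(\pi\gamma)\rho^{2m}/(16(m+1)^2)$.

For a particular matrix, rational approximation can be far from optimal. Consider the discrete Laplacian of order $n$, one of the test matrices in \cite[Example~5.3]{BBL}, and a Markov function with $\beta=0$. For relative error $\delta\le1/2$, estimate \eqref{apriori} gives displacement rank $\mathcal O(\log n\,\log(1/\delta))$. In Theorem~\ref{thm_lap} we obtain $\mathcal O(\log^2(1/\delta))$, uniformly in $n$. Theorem~\ref{thm_lap_lower} shows, for $f(z)=z^{-\gamma}$, that this order is sharp for large $n$, and that no function of $A$ has a displacement rank bounded in $n$ at this precision.

Upper bounds obtained from rational approximation are known for many rank structures. Kressner and Luce \cite{KL} bound the displacement rank of the exponential of a Toeplitz matrix. See also \cite{MR,CKM} for hierarchical ranks of matrix functions, \cite{BCKS} for low-rank updates, and \cite{BKW} for the compression of Toeplitz-like matrices. We know of no earlier matching lower bound for $D_k(A)$, even in order of magnitude. Identity \eqref{main} resembles the theorem of Adamyan, Arov and Krein \cite{AAK}, by which a best approximation of given rank to a Hankel operator can be taken to be Hankel, but we do not use that theorem.

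We prove \eqref{main} in \S\ref{sec2}, together with variants for Toeplitz-like matrices and for the logarithm. Matrices of small order are treated in \S\ref{sec3}, and the Laplacian in \S\ref{sec4}.

\section{The worst-case error for a given displacement rank}\label{sec2}

Our lower bound is a matrix version of the de la Vall\'ee Poussin argument. It draws on two known ideas. One is that the levelled error of a rational approximant on a reference is an eigenvalue of a symmetric matrix, as in the Remez algorithm; see \cite[\S4]{FNTB}. The other is that inversion and compression of a positive definite matrix are related by a Jensen type inequality, as in \cite{Davis}.

We first collect some standard facts; compare \cite[\S4]{BBL}. The matrix $\nabla X=(X_{ij}-X_{i+1,j+1})_{i,j=1}^{n-1}$ is $S(X)$ without its first row and last column. Hence
\begin{equation}\label{nabla}
 \rank\nabla X\le\tau(X)\le\rank\nabla X+2 ,
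\end{equation}
and Toeplitz matrices have $\tau\le2$. The function $\tau$ is subadditive, vanishes only at $X=0$, and satisfies $\tau(I)=1$ and
\begin{equation}\label{rules}
 \tau(X_1X_2)\le\tau(X_1)+\tau(X_2)+1,\qquad \tau(X^{-T})=\tau(X).
\end{equation}
The last rule follows from $S(X^{-T})=-Z_1X^{-T}S(X)^TX^{-T}Z_{-1}$. We write $J$ for the reversal matrix of any order.

\begin{Thm}\label{thm_main}
Let $f$ be as in \eqref{markov}, let $\beta<c<d$, let $w$ be positive and continuous on $[c,d]$, and let $m\ge1$. Then $D_{2m}(A)\le E_m$ for all $n$ and all $A\in\mathcal T_n$, and there are matrices $A_n\in\mathcal T_n$ with
\[
 \lim_{n\to\infty}D_{2m}(A_n)=E_m .
\]
In particular, if $E_{m+1}\le\delta<E_m$, then the smallest $k$ such that $D_k(A)\le\delta$ for all $A\in\bigcup_n\mathcal T_n$ is $2m+1$ or $2m+2$.
\end{Thm}

For example, for $f(z)=w(z)=z^{-1/2}$, Zolotarev's theorem gives $E_m=4\rho^{2m}(1+o(1))$ as $m\to\infty$; see \cite[\S2.1]{BBL} or \cite[\S3]{BT}. So no method that returns a matrix of displacement rank $2m$ can improve the guarantee \eqref{apriori} by more than a factor $2+o(1)$.

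\subsection{The best rational approximant}

The following lemma is essentially classical; see \cite[Chapter~V]{Braess}, and \cite{FF} for weighted versions. We include a proof because we need the sign of the error.

\begin{Lem}\label{lem_best}
The minimum $E_m>0$ is attained by a function
\begin{equation}\label{pfd}
 r(z)=\sum_{k=1}^m\frac{\mu_k}{z-\xi_k},\qquad \mu_k>0,\quad \xi_k<\beta ,
\end{equation}
and there are points $c\le x_0<\dots<x_{2m}\le d$ with $(f-r)(x_j)=(-1)^jE_m\,w(x_j)$.
\end{Lem}

\begin{proof}
We use the following facts, which go back to Gonchar; see \cite[proof of Theorem~2.1]{BBL}. For $k\ge1$ and nodes $z_1,\dots,z_{2k}>\beta$, the function $f$ has a unique interpolant $r\in\mathcal R_{k-1,k}$. It has $k$ simple poles in $(\alpha,\beta)$, with positive residues. If $Q$ is its denominator and $\Omega(z)=\prod_j(z-z_j)$, then
\[
 f(z)-r(z)=\frac{\Omega(z)}{Q(z)^2}\int\frac{Q(x)^2}{\Omega(x)}\,\frac{d\mu(x)}{z-x}.
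\]
Thus, on $(\beta,\infty)$, the error vanishes only at the nodes and is positive to the left of all of them.

Now let $r$ be a best approximant. We have $E_m>0$ since $f$ is not rational, and $r\ne0$ since $f>0$. Let $k\ge1$ be minimal with $r\in\mathcal R_{k-1,k}$. By Chebyshev's alternation theorem \cite[Chapter~II]{Ach}, the function $(f-r)/w$ takes the values $\pm E_m$ alternately at $m+k+1$ points. Between these points there are $m+k\ge2k$ zeros, so $r$ is an interpolant as above. Its error has only $2k$ zeros, and therefore $k=m$. The first alternation point lies to the left of all nodes, which fixes the sign.
\end{proof}

\subsection{Toeplitz matrices with gaps between their diagonals}

Let $C=(t_{|i-j|})\in\mathcal T_N$ with $N\ge2$, and let $C'\in\mathcal T_{N-1}$ be its leading principal submatrix. For $\xi<c$, the formula for the inverse of a block matrix reads
\begin{equation}\label{schur}
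 (C-\xi I)^{-1}-\begin{pmatrix}(C'-\xi I)^{-1}&0\\0&0\end{pmatrix}
 =\frac{(C-\xi I)^{-1}e_Ne_N^T(C-\xi I)^{-1}}{e_N^T(C-\xi I)^{-1}e_N}\succeq0 .
\end{equation}
We now place $C$ and $C'$ inside one Toeplitz matrix, in such a way that the displacement operator compares them. Let
\[
 n=q(N-1)+s,\qquad 1\le s<q ,
\]
and let $A$ be the Toeplitz matrix of order $n$ with
\begin{equation}\label{defA}
 A_{ij}=t_{|i-j|/q}\quad\text{if $q$ divides $i-j$},\qquad A_{ij}=0\quad\text{otherwise}.
\end{equation}
For $1\le i\le q$, let $U_i$ be the matrix with columns $e_i,e_{i+q},e_{i+2q},\ldots\in\mathbb R^n$. If $i\le s$, it has $N$ columns and $AU_i=U_iC$. If $i>s$, it has $N-1$ columns and $AU_i=U_iC'$. Up to a permutation, $A$ is thus a direct sum of copies of $C$ and $C'$, and so $A\in\mathcal T_n$.

\begin{Prop}\label{prop_key}
Let $K\subset\mathbb C^{N-1}$ be a subspace of dimension $m\ge1$, and let $\lambda>0$. Suppose that
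\begin{equation}\label{gap}
 p^*f(C)p-u^*f(C')u\ \ge\ \lambda\bigl(p^*w(C)p+u^*w(C')u\bigr),\qquad p=\binom{u}{\zeta},
\end{equation}
for all $u\in K$ and $\zeta\in\mathbb C$. Then the matrix \eqref{defA} satisfies $D_{2m}(A)\ge\lambda$. If \eqref{gap} is known only for $\zeta=0$, then $D_{2m-1}(A)\ge\lambda$. Here $f$ may be any real function on $[c,d]$.
\end{Prop}

\begin{proof}
For $u\in K$, $v\in JK$ and $\zeta\in\mathbb C$, put
\[
 p=\binom{u}{\zeta},\qquad \widetilde p=\binom{-\zeta}{v},\qquad
 a_\pm=U_sp\pm U_qv,\qquad b_\pm=U_1\widetilde p\pm U_{s+1}u .
\]
The last column of $U_s$ is $e_n$, so that
\[
 Z_\theta U_sp=U_{s+1}u+\theta\zeta e_1,\qquad Z_\theta U_qv=U_1\binom{0}{v}.
\]
Hence $Z_{-1}a_+=b_+$ and $Z_1a_-=-b_-$. As $Z_1$ is orthogonal, every $X\in\mathbb C^{n\times n}$ satisfies
\begin{equation}\label{identity}
 -b_-^*S(X)a_+=a_-^*Xa_++b_-^*Xb_+ .
\end{equation}
Suppose that $\tau(X)\le2m$. The triples $(u,v,\zeta)$ form a space of dimension $2m+1$, so we can choose a nonzero triple with $S(X)a_+=0$. Both sides of \eqref{identity} then vanish.

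The ranges of $U_1,\dots,U_q$ are mutually orthogonal and invariant under $A$. Since $s\ne q$ and $s+1\ne1$, the numbers
\[
 \Sigma_a=a_\pm^*w(A)a_\pm=p^*w(C)p+v^*w(C')v,\qquad
 \Sigma_b=b_\pm^*w(A)b_\pm=\widetilde p^{\,*}w(C)\widetilde p+u^*w(C')u
\]
do not depend on the sign, and $\Sigma_a+\Sigma_b>0$. For the same reason,
\[
 a_-^*f(A)a_++b_-^*f(A)b_+
 =\bigl(p^*f(C)p-u^*f(C')u\bigr)+\bigl(\widetilde p^{\,*}f(C)\widetilde p-v^*f(C')v\bigr).
\]
Because $JCJ=C$ and $JC'J=C'$, inequality \eqref{gap} also holds with $(\widetilde p,v)$ in place of $(p,u)$. Subtracting the vanishing right-hand side of \eqref{identity} and applying the Cauchy--Schwarz inequality, we find
\[
 \lambda(\Sigma_a+\Sigma_b)\le a_-^*\bigl(f(A)-X\bigr)a_++b_-^*\bigl(f(A)-X\bigr)b_+\le\err(X)\,(\Sigma_a+\Sigma_b).
\]
This proves the first claim. For the second, use the $2m$-dimensional space of triples with $\zeta=0$.
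\end{proof}

\subsection{Circulants and the proof of Theorem~\ref{thm_main}}

We would like $C$ to have its eigenvalues at the alternation points with even index, and $C'$ restricted to $K$ at those with odd index. Circulants allow us to come arbitrarily close to this.

\begin{Lem}\label{lem_circ}
Let $c\le y_0<\dots<y_m\le d$. Let $N_0,\dots,N_m$ be positive integers with sum $N$, with $N_1,\dots,N_m$ even, and put $\omega_j=N_j/N$. Then there are a circulant $C\in\mathcal T_N$ and real orthonormal vectors $\phi_0,\dots,\phi_m$ with
\[
 C\phi_j=y_j\phi_j,\qquad e_N=\sum_{j=0}^m\sqrt{\omega_j}\,\phi_j .
\]
The span of the $\phi_j$ has the form $K\oplus\mathbb C$, where $K\subset\mathbb C^{N-1}$ has dimension $m$ and is invariant under $C'$, and
\begin{equation}\label{cramer}
 \frac{\det(zI-C'|_K)}{\prod_{j=0}^m(z-y_j)}=\sum_{j=0}^m\frac{\omega_j}{z-y_j}.
\end{equation}
\end{Lem}

\begin{proof}
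A circulant with real eigenvalues is real symmetric if the frequencies $k$ and $N-k$ carry the same eigenvalue. There are $\lfloor(N-1)/2\rfloor\ge(N_1+\dots+N_m)/2$ pairs $\{k,N-k\}$ with $0<k<N/2$. For $j\ge1$ we assign the eigenvalue $y_j$ to $N_j/2$ of these pairs, and we assign $y_0$ to all remaining frequencies.

The spectral projector $P_j$ for $y_j$ is a circulant with trace $N_j$. Hence $\|P_je_N\|^2=\omega_j$, and we take $\phi_j=P_je_N/\sqrt{\omega_j}$. The span of the $\phi_j$ contains $e_N$, so it has the form $K\oplus\mathbb C$. It is invariant under $C$, so $K$ is invariant under $C'$. By Cramer's rule on $K\oplus\mathbb C$, both sides of \eqref{cramer} equal $e_N^T(zI-C)^{-1}e_N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $r$ and $x_0,\dots,x_{2m}$ be as in Lemma~\ref{lem_best}. For $A\in\mathcal T_n$, each $(A-\xi_kI)^{-1}$ has displacement rank at most $2$ by \eqref{rules}. Hence $\tau(r(A))\le2m$ and $D_{2m}(A)\le E_m$.

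For the lower bound, define $\omega_0^*,\dots,\omega_m^*$ by
\[
 \frac{\prod_{j=1}^m(z-x_{2j-1})}{\prod_{j=0}^m(z-x_{2j})}=\sum_{j=0}^m\frac{\omega_j^*}{z-x_{2j}} .
\]
These numbers are positive because zeros and poles interlace, and their sum is $1$. Given $n$, let $q$ be the least positive integer not dividing $n$, and put $N=\lceil n/q\rceil$. Then $n=q(N-1)+s$ with $1\le s<q$. Since $(q-1)(q-2)\le n$, we have $N\to\infty$ as $n\to\infty$. For large $n$ we may therefore apply Lemma~\ref{lem_circ} with
\[
 y_j=x_{2j},\qquad N_j=2\lfloor N\omega_j^*/2\rfloor\quad(j\ge1),\qquad N_0=N-N_1-\dots-N_m .
\]
Let $A_n$ be the resulting matrix \eqref{defA}. As $n\to\infty$ we have $\omega_j\to\omega_j^*$. By \eqref{cramer}, the eigenvalues $y_1'\le\dots\le y_m'$ of $C'|_K$ tend to $x_1,x_3,\dots,x_{2m-1}$. Thus
\[
 \lambda=\min_{1\le j\le m}\frac{r(y_j')-f(y_j')}{w(y_j')}
\]
is at most $E_m$ and tends to $E_m$. For $p=\binom u\zeta\in K\oplus\mathbb C$ we have
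\begin{align*}
 p^*(f-r)(C)\,p&=E_m\,p^*w(C)p\ \ge\ \lambda\,p^*w(C)p,\\
 u^*(r-f)(C')\,u&\ge\lambda\,u^*w(C')u,\\
 p^*r(C)p-u^*r(C')u&\ge0 ,
\end{align*}
where the last line follows from \eqref{pfd} and \eqref{schur}. The sum of these three inequalities is \eqref{gap}. Proposition~\ref{prop_key} gives $D_{2m}(A_n)\ge\lambda$, and the theorem follows.
\end{proof}

\begin{Rem}[Toeplitz-like matrices]\label{rem_like}
For an input of displacement rank $\tau$, the bound in \cite[Theorem~4.1]{BBL} is $\mathcal O(m\tau)$. The factor $\tau$ is also necessary. Let $\mathcal A_n$ be block diagonal with $k$ copies of $A_n$. For each $\xi$, the matrix $S(\mathcal A_n-\xi I)$ is supported on $k$ rows and $k$ columns. Hence $\tau(\mathcal A_n)\le2k$ and $\tau(r(\mathcal A_n))\le2km$. In the proof of Proposition~\ref{prop_key}, choose $u$ and $v$ independently in each block. Use $\zeta$ in the last block of $a_\pm$ and in the first block of $b_\pm$, and replace it by $0$ in the other blocks. Identity \eqref{identity} still holds, and there are now $2km+1$ parameters. Therefore $D_{2km}(\mathcal A_n)\to E_m$.
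\end{Rem}

\begin{Rem}[The logarithm]\label{rem_log}
Let $c>0$, and let $g(z)=\log z$ or $g(z)=z^\gamma$ with $0<\gamma<1$. Denote by $E_m'$ the best weighted error for $g$ in $\mathcal R_{m,m}$, and define $D_k$ with $g$ in place of $f$. Then
\[
 \sup_n\sup_{A\in\mathcal T_n}D_{2m+1}(A)\ \le\ E_m'\ \le\ \sup_n\sup_{A\in\mathcal T_n}D_{2m-1}(A).
\]
Indeed, $(g(z)-g(z_0))/(z-z_0)$ is a Markov function with $\beta=0$ for each $z_0>0$. If $\widetilde r$ is its interpolant at $z_1,\dots,z_{2k}$, then $g(z_0)+(z-z_0)\widetilde r(z)$ is the interpolant of $g$ in $\mathcal R_{k,k}$ at $z_0,\dots,z_{2k}$. Counting zeros as in Lemma~\ref{lem_best}, we see that the best approximant of $-g$ is a constant plus a sum \eqref{pfd}, and that its error alternates at $2m+2$ points, starting with a positive sign. The first inequality follows from $\tau(I)=1$. For the second, repeat the proof above with $f=-g$, the first $2m+1$ alternation points and $\zeta=0$. The constant cancels because $\|p\|=\|u\|$.
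\end{Rem}

\begin{Rem}[The one-sided relative error]\label{rem_onesided}
Let $w=f$. The matrix in \eqref{err} is similar to $I-Xf(A)^{-1}$. For Hermitian $X$ we thus have $\err(X)\le\|I-Xf(A)^{-1}\|$, and our lower bounds hold unchanged for the error measure of \cite{BBL}.

For general $X$ there is a small loss. Put $\alpha=-\infty$ in the definition of $\rho$. The function $\sqrt f$ is analytic off $(-\infty,\beta]$, is positive on $(\beta,\infty)$, tends to $0$ at $+\infty$, and maps the upper half-plane to the lower one. It is therefore again a Markov function. Let $j$ be minimal with $\rho^{2j}\le1/28$. By \eqref{apriori} and Lemma~\ref{lem_best}, there is a sum $h$ of $j$ simple fractions with $|1-h/\sqrt f|\le1/3$ on $[c,d]$. For $X'=h(A)Xh(A)^{-1}$, the matrix in \eqref{err} is the conjugate of $I-Xf(A)^{-1}$ by $h(A)f(A)^{-1/2}$, which has condition number at most $2$. Together with \eqref{rules} this gives
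\[
 \tfrac12\err(X')\le\|I-Xf(A)^{-1}\|\le2\err(X'),\qquad |\tau(X')-\tau(X)|\le4j+2 .
\]
Hence the worst-case one-sided error for arbitrary $X$ with $\tau(X)\le2m$ lies between $\frac12E_{m+2j+1}$ and $E_m$, where $j$ does not depend on $m$.
\end{Rem}

\section{Fractional powers of Toeplitz matrices of small order}\label{sec3}

The proof of Theorem~\ref{thm_main} approximates the weights $\omega_j^*$ by fractions with denominator $N$, and so may require large matrices. For fractional powers we can use comparable multiplicities instead, and lose only a polynomial factor. In this section $0<c<d$ and
\begin{equation}\label{power}
 f(z)=w(z)=z^{-\gamma}=\frac{\sin(\pi\gamma)}{\pi}\int_0^\infty\frac{t^{-\gamma}\,dt}{z+t},\qquad 0<\gamma<1 .
\end{equation}
The substitution $z=s^2$ shows that $\rho^2=\exp(-1/\capa(-\mathbb E,\mathbb E))$ with $\mathbb E=[\sqrt c,\sqrt d]$. Gonchar's lower bound for Zolotarev numbers, see \cite[\S3]{BT}, then states that
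\begin{equation}\label{gonchar}
 \sup_{\mathbb E}|R|\Big/\inf_{-\mathbb E}|R|\ \ge\ \rho^{2m}\qquad\text{for all nonzero }R\in\mathcal R_{m,m}.
\end{equation}

\begin{Thm}\label{thm_small}
Let $f$ and $w$ be as in \eqref{power}, and let $m\ge1$. For every odd $n\ge4m+1$ there is a matrix $A\in\mathcal T_n$ with
\[
 D_{2m}(A)\ \ge\ \frac{\sin(\pi\gamma)}{16\,(m+1)^2}\,\rho^{2m}.
\]
\end{Thm}

\begin{proof}
We choose the eigenvalues as Fekete points. For distinct $s_0,\dots,s_m\in\mathbb E$, the Cauchy matrix
\[
 \Gamma=\Bigl(\frac{2\sqrt{s_is_j}}{s_i+s_j}\Bigr)_{i,j=0}^m
 \quad\text{is positive definite, with}\quad
 \det\Gamma=\prod_{i<j}\Bigl(\frac{s_i-s_j}{s_i+s_j}\Bigr)^2 .
\]
Let $s_0<\dots<s_m$ maximize this determinant, and put $R_j(s)=\prod_{i\ne j}(s-s_i)/(s+s_i)$. Cramer's rule and maximality give $1/(\Gamma^{-1})_{jj}=R_j(s_j)^2=\max_{\mathbb E}R_j^2$. Since $R_j(-s)=1/R_j(s)$, this is at least $\rho^{2m}$ by \eqref{gonchar}. Taking the trace of $\Gamma^{-1}$, we obtain
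\begin{equation}\label{fekete}
 \Gamma\succeq\frac{\rho^{2m}}{m+1}\,I .
\end{equation}

Let $q=2$ and $N=(n+1)/2\ge2m+1$. We apply Lemma~\ref{lem_circ} with $y_j=s_j^2$, with $N_j=2\lfloor N/(2m+1)\rfloor$ for $j\ge1$, and with $N_0$ the remainder. Then $\omega_j\ge1/(2m+1)$ for all $j\ge0$. Let $p=\binom u\zeta=\sum_jp_j\phi_j$, and put $\mathcal Q=p^*f(C)p-u^*f(C')u$. From \eqref{schur}, \eqref{power} and $e_N^T(C+tI)^{-1}e_N\le1/t$ we get
\[
 \mathcal Q\ \ge\ \frac{\sin(\pi\gamma)}{\pi}\int_0^\infty\Bigl|\sum_j\frac{\sqrt{\omega_j}\,p_j}{y_j+t}\Bigr|^2t^{1-\gamma}\,dt
 =\sum_{i,j}\sqrt{\omega_i\omega_j}\;\overline{p_i}\,p_j\,\frac{y_i^{1-\gamma}-y_j^{1-\gamma}}{y_i-y_j},
\]
where the quotient is a derivative for $i=j$. With $x=\log(s_i/s_j)$, this quotient equals $(y_iy_j)^{-\gamma/2}\sinh((1-\gamma)x)/\sinh x$, while $\Gamma_{ij}=1/\cosh(x/2)$. We compare the two kernels by the classical integrals (see \cite[Chapter~5]{Bhatia} for this technique)
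\[
 \frac{\sinh((1-\gamma)x)}{\sinh x}=\frac12\int_{\mathbb R}\frac{\sin(\pi\gamma)\,e^{\mathrm ix\xi}\,d\xi}{\cosh(\pi\xi)-\cos(\pi\gamma)},
 \qquad
 \frac1{\cosh(x/2)}=\int_{\mathbb R}\frac{e^{\mathrm ix\xi}\,d\xi}{\cosh(\pi\xi)} .
\]
The first density is at least $\sin(\pi\gamma)/4$ times the second. So the matrix of the first kernel is $\succeq\frac14\sin(\pi\gamma)\Gamma$, and \eqref{fekete} yields
\[
 \mathcal Q\ \ge\ \frac{\sin(\pi\gamma)\,\rho^{2m}}{4(m+1)}\sum_j\omega_j\,y_j^{-\gamma}|p_j|^2
 \ \ge\ \frac{\sin(\pi\gamma)\,\rho^{2m}}{8(m+1)^2}\;p^*f(C)p .
\]
Since $\mathcal Q\ge0$, we have $p^*f(C)p\ge\frac12\bigl(p^*f(C)p+u^*f(C')u\bigr)$. Thus \eqref{gap} holds with the stated constant, and Proposition~\ref{prop_key} applies.
\end{proof}

\begin{Cor}\label{cor_order}
Let $f$ and $w$ be as in \eqref{power}, and let $\kappa=d/c\ge3$. There is $\delta_0>0$, depending only on $\gamma$, such that for odd $n$ and $0<\delta\le\min\{\delta_0,(\log\kappa)^{-4}\}$ the smallest $k$ with $\sup_{A\in\mathcal T_n}D_k(A)\le\delta$ lies between two absolute positive multiples of
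\[
 \min\{\,n,\ \log\kappa\,\log(1/\delta)\,\}.
\]
\end{Cor}

\begin{proof}
The expression of $\rho$ by the Gr\"otzsch ring function \cite[\S3]{BT}, with the standard bounds for that function, gives $\pi^2/\log(16\kappa)\le\log(1/\rho)\le\pi^2/\log\kappa$. The upper bound thus follows from \eqref{apriori}. For the lower bound, let $m$ be the integer part of $\min\{(n-1)/4,\ \log\kappa\log(1/\delta)/(8\pi^2)\}$. It suffices to show $k\ge2m+1$, which is clear for $m=0$. For $m\ge1$ we have $\rho^{2m}\ge\delta^{1/4}$ and $m+1\le\delta^{-1/4}\log(1/\delta)$. The bound of Theorem~\ref{thm_small} is then at least $\sin(\pi\gamma)\delta^{3/4}/(16\log^2(1/\delta))$, which exceeds $\delta$ if $\delta_0$ is small.
\end{proof}

In this range of parameters, then, rational approximation needs the right order of displacement rank up to the point where storing the full matrix is as cheap.

\section{Markov functions of the discrete Laplacian}\label{sec4}

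In this section $w=f$, and $A=2I-Z_0-Z_0^T$ is the discrete Laplacian of order $n\ge2$. Its eigenvalues satisfy
\begin{equation}\label{eigs}
 \frac{4k^2}{(n+1)^2}\ \le\ \lambda_k=4\sin^2\frac{k\pi}{2n+2}\ \le\ \frac{\pi^2k^2}{(n+1)^2},\qquad k=1,\dots,n .
\end{equation}
It is well known that a function of a banded Toeplitz matrix is a Toeplitz matrix plus corrections near the corners; see \cite{BMM}. For a rational function, each pole contributes a correction of rank one in each of two corners. We show that poles of very different sizes can share one column of the generator.

We need the corrections explicitly. For $t>0$, define $\sigma\in(0,1)$ by $t=(1-\sigma)^2/\sigma$, and put $v=(\sigma,\dots,\sigma^n)^T$ and $G=(\sigma^{|i-j|})_{i,j=1}^n$. Then
\[
 t(A+tI)^{-1}=\frac{1-\sigma}{1+\sigma}\Bigl(G-[v,Jv]\begin{pmatrix}1&\sigma^{n+1}\\ \sigma^{n+1}&1\end{pmatrix}^{-1}[v,Jv]^T\Bigr).
\]
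Indeed, the columns on the right satisfy the required three-term recurrence and vanish when continued to the rows $0$ and $n+1$. Now $G\preceq\frac{1+\sigma}{1-\sigma}I$ by a row sum estimate, the matrix $v(Jv)^T$ is Toeplitz, and the inverse of the $2\times2$ matrix is $\succeq(1+\sigma^{n+1})^{-1}I$. With $\chi=\frac{1-\sigma}{(1+\sigma)(1-\sigma^{2n+2})}$ and $H=\chi\,(vv^T+Jvv^TJ)$, it follows that
\begin{equation}\label{corner}
 A(A+tI)^{-1}-H\ \text{ is Toeplitz},\qquad A(A+tI)^{-1}\succeq(1-\sigma^{n+1})H .
\end{equation}

\subsection{A displacement rank independent of the order}

\begin{Thm}\label{thm_lap}
Let $f$ be as in \eqref{markov} with $\beta=0$, let $A$ be the discrete Laplacian of order $n$, and let $0<\delta\le1/2$. Then there is a real symmetric matrix $X$ with
\[
 (1-\delta)f(A)\preceq X\preceq(1+\delta)f(A),\qquad \tau(X)\le C_0\log^2(1/\delta),
\]
where $C_0$ is an absolute constant.
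\end{Thm}

\begin{proof}
Put $\varepsilon=\delta/6$, $\ell=\lceil\log_9(1/\varepsilon)\rceil$ and $L=\lceil\log_2(32/\varepsilon)\rceil$. Let $t_*$ be the power of two in $(2/(n+1)^2,4/(n+1)^2]$, so that the spectrum of $A$ lies in $[t_*,4]$. We approximate $f(A)^{-1}$ in three steps. Each step changes the matrix, in the order $\preceq$, by a factor between $1-\varepsilon$ and $(1-\varepsilon)^{-1}$.

\emph{Step 1: a rational function.} By \eqref{apriori} and Lemma~\ref{lem_best}, some function $r$ of the form \eqref{pfd} satisfies $|1-r/f|\le\varepsilon$ on $[t_*,4]$. Its degree does not matter. The zeros of $r$ lie between its poles, and $r'<0$ there. The partial fraction expansion of $1/(zr(z))$ therefore gives
\[
 \frac1{r(z)}=b_0+b_1z+\int\frac z{z+t}\,d\nu(t),
\]
with $b_0,b_1>0$ and a positive measure $\nu$ with finite support in $(0,\infty)$.

\emph{Step 2: at most $\ell$ poles per octave.} Divide $(0,\infty)$ into $(0,t_*)$, the dyadic intervals $[T,2T)\subset[t_*,4)$, and $[4,\infty)$. On each piece, $z/(z+t)$ is a product of a positive function of $z$, a positive function $\psi(t)$, and $1/(1+au)$, where respectively
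\[
 (a,u)=\Bigl(\frac{t_*}z,\frac t{t_*}\Bigr),\qquad\Bigl(\frac T{z+T},\frac tT-1\Bigr),\qquad\Bigl(\frac z4,\frac4t\Bigr).
\]
For $z\in[t_*,4]$, both $a$ and $u$ lie in $[0,1]$. On each piece with more than $\ell$ atoms, we replace $\psi\,d\nu$ by its $\ell$-point Gauss rule in the variable $u$. This rule has positive weights, and its nodes lie in the same piece. The number $y=a(2u-1)/(2+a)$ satisfies $|y|\le1/3$ and $1+au=(1+a/2)(1+y)$. So $(1-y^{2\ell})/(1+au)$ is a polynomial in $u$ of degree $2\ell-1$, which the rule integrates exactly, and it lies between $(1-\varepsilon)/(1+au)$ and $1/(1+au)$. We obtain
\[
 g(z)=b_0+b_1z+\sum_k\nu_k\frac z{z+t_k},\qquad \nu_k>0,\qquad 1-\varepsilon\le g\,r\le(1-\varepsilon)^{-1}\ \text{ on }[t_*,4],
\]
with at most $\ell$ nodes $t_k$ in each piece.

\emph{Step 3: sharing generators.} Let $\sigma_k,v_k,\chi_k$ belong to $t_k$. If $t_k\ge t_*$, then $\sigma_k^{-1}-1\ge\sqrt{t_k}\ge1/(n+1)$, and hence $\sigma_k^{n+1}\le1/2$. By \eqref{corner},
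\begin{equation}\label{split}
 g(A)=Y_0+B+JBJ,\qquad B=\sum_{t_*\le t_k<4}\nu_k\chi_k\,v_kv_k^T,\qquad B+JBJ\preceq2g(A).
\end{equation}
Here $Y_0$ is a Toeplitz matrix plus a combination of at most $2\ell$ resolvents of $A$, so $\rank\nabla Y_0\le4\ell$.

Number the dyadic intervals consecutively. We split the nodes in $[t_*,4)$ into at most $4L\ell$ families, such that the nodes of one family lie in distinct intervals whose numbers are congruent modulo $4L$. For one family, let $V$ have the columns $\sqrt{\nu_k\chi_k}\,v_k$, and let
\[
 \Theta_{kl}=\frac{\sqrt{(1-\sigma_k^2)(1-\sigma_l^2)}}{1-\sigma_k\sigma_l}.
\]
The $(i,j)$ entry of $\nabla(v_kv_l^T)$ is $(1-\sigma_k\sigma_l)\sigma_k^i\sigma_l^j$. Consequently
\[
 \bigl(\nabla(V\Theta V^T)\bigr)_{ij}=\eta_i\eta_j,\qquad \eta_i=\sum_k\sqrt{\nu_k\chi_k(1-\sigma_k^2)}\;\sigma_k^i ,
\]
so $\nabla(V\Theta V^T)$ has rank one, however large the family is.

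The matrix $\Theta$ is close to $I$. Its diagonal entries equal $1$. If $t_l<t_k$ lie $4Lj$ intervals apart, then $t_l/t_k\le2^{1-4Lj}$. Using $1-\sigma=\sqrt{t\sigma}$ and $\sigma_k>1/6$, we get
\[
 0<\Theta_{kl}\le2\Bigl(\frac{1-\sigma_l}{1-\sigma_k}\Bigr)^{1/2}\le2\Bigl(\frac{6t_l}{t_k}\Bigr)^{1/4}\le4\cdot2^{-Lj}.
\]
Summing over a row gives $\|\Theta-I\|\le16\cdot2^{-L}\le\varepsilon/2$.

The matrix $B$ is the sum of $VV^T$ over all families. Let $\widetilde B$ be the corresponding sum of $V\Theta V^T$, and put $Y=Y_0+\widetilde B+J\widetilde BJ$. Then $\pm(\widetilde B-B)\preceq\frac\varepsilon2B$, and so $\pm(Y-g(A))\preceq\varepsilon g(A)$ by \eqref{split}. Since $\nabla(J\widetilde BJ)=-J(\nabla\widetilde B)J$, estimate \eqref{nabla} gives
\[
 \tau(Y)\le8L\ell+4\ell+2 .
\]
The matrix $X=Y^{-1}$ has the same displacement rank by \eqref{rules}. It lies between $(1-\varepsilon)^3f(A)$ and $(1-\varepsilon)^{-3}f(A)$, which proves the theorem.
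\end{proof}

For the one-sided error $\|I-Xf(A)^{-1}\|\le\delta$, Theorem~\ref{thm_lap} and Remark~\ref{rem_onesided} give the weaker bound $\tau(X)=\mathcal O(\log n+\log^2(1/\delta))$, with $X$ not necessarily symmetric. We have not optimized the constants, and the gain over rational approximation appears only for very large $n$.

\subsection{Two lower bounds}

\begin{Thm}\label{thm_lap_lower}
Let $f(z)=w(z)=z^{-\gamma}$ with $0<\gamma<1$, and let $A$ be the discrete Laplacian of order $n$.
\begin{enumerate}
\item[(a)] Let $T\ge1$ be an integer, and let $0<16\,\delta<\sin(\pi\gamma)\,e^{-6-11T}$. For all sufficiently large $n$, every $X\in\mathbb C^{n\times n}$ with $\err(X)\le\delta$ has $\tau(X)\ge T^2$.
\item[(b)] There is $c_\gamma>0$, depending only on $\gamma$, such that every $X$ with $XA=AX$ and $\err(X)\le1/2$ has $\tau(X)\ge c_\gamma\log n$.
\end{enumerate}
\end{Thm}

\begin{proof}
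(a) Write $X=A^{-\gamma/2}(I+\Delta)A^{-\gamma/2}$ with $\|\Delta\|\le\delta\le1/2$. Since $\|A^\gamma\|\le4$, we have $\|X^{-T}-A^\gamma\|\le8\delta$, and hence $\|\nabla X^{-T}-\nabla A^\gamma\|\le16\delta$. By \eqref{nabla} and \eqref{rules}, it suffices to show that $\nabla A^\gamma$ has $T^2$ singular values greater than $16\delta$.

We have $A^\gamma=\frac{\sin(\pi\gamma)}\pi\int_0^\infty A(A+tI)^{-1}t^{\gamma-1}dt$ and $\|A(A+tI)^{-1}\|\le\min\{1,4/t\}$. By \eqref{corner} and dominated convergence, for fixed $i,j\ge1$ and $n\to\infty$,
\[
 (\nabla A^\gamma)_{ij}\ \longrightarrow\ \mathcal H_{ij}=\frac{\sin(\pi\gamma)}\pi\int_0^\infty\sigma^{i+j+1}t^\gamma\,dt .
\]
Substitute $\sigma=\tanh x$, and put $\varphi_x=\sqrt{1-\sigma^2}\,(1,\sigma,\sigma^2,\dots)^T\in\ell^2$. Then $\varphi_x^T\varphi_y=1/\cosh(x-y)$, and
\[
 \mathcal H=\frac{\sin(\pi\gamma)}\pi\int_0^\infty\sigma^{1-\gamma}(1+\sigma)(1-\sigma)^{1+2\gamma}\,\varphi_x\varphi_x^T\,dx
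\]
is a positive trace class operator. For $x\ge1$ we have $\sigma(1+\sigma)\ge1$ and $1-\sigma\ge e^{-2x}$. Hence
\[
 \mathcal H\ \succeq\ \frac{\sin(\pi\gamma)}\pi\,e^{-6(T+1)}\int_1^{T+1}\varphi_x\varphi_x^T\,dx .
\]
The last integral has the same nonzero eigenvalues as the operator $\mathcal K$ on $L^2(1,T+1)$ with kernel $1/\cosh(x-y)$. The Fourier transform of $1/\cosh$ is $\pi/\cosh(\pi\xi/2)\ge\pi e^{-\pi|\xi|/2}$. Let $u$ be a unit vector in the span of the functions $\sin(j\pi(x-1)/T)$, $1\le j\le T^2$, extended by zero. Then $\|u'\|\le\pi T$. Jensen's inequality for the probability measure $|\widehat u(\xi)|^2d\xi/(2\pi)$ gives
\[
 \langle\mathcal Ku,u\rangle\ \ge\ \pi e^{-\pi\|u'\|/2}\ \ge\ \pi e^{-5T}.
\]
So $\mathcal H$ has $T^2$ eigenvalues that are at least $\sin(\pi\gamma)e^{-6-11T}>16\delta$. Some finite section of $\mathcal H$ then also has $T^2$ eigenvalues greater than $16\delta$. For large $n$ the same holds for the corresponding section of $\nabla A^\gamma$, which proves (a).

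(b) Let $\phi_k$ be the real orthonormal eigenvectors of $A$. Their entries satisfy $\phi_k(n)=(-1)^{k-1}\phi_k(1)\ne0$. Since the eigenvalues are simple, $X=\sum_kh_k\phi_k\phi_k^T$ with $\frac12\le|h_k|\lambda_k^\gamma\le\frac32$. From $Z_0A-AZ_0=e_1e_1^T-e_ne_n^T$ we obtain, for odd $k$ and even $l$,
\[
 \phi_k^T(Z_0X-XZ_0)\phi_l=2\,\phi_k(1)\phi_l(1)\,\frac{h_k-h_l}{\lambda_k-\lambda_l}.
\]
The matrix $Z_0X-XZ_0$ has rank at most $\tau(X)+2$. The same is therefore true of the scaled Loewner matrix
\[
 \Lambda_{kl}=(\lambda_k\lambda_l)^{(1+\gamma)/2}\,\frac{h_k-h_l}{\lambda_k-\lambda_l},\qquad k\text{ odd},\ l\text{ even}.
\]
Fix an even $M$ with $(\pi/(2M))^{2\gamma}\le1/6$, and suppose that $\vartheta=\min\{k/l,l/k\}\le1/M$. Let $\lambda_-<\lambda_+$ be the two eigenvalues $\lambda_k,\lambda_l$. By \eqref{eigs}, $(\lambda_-/\lambda_+)^{1/2}$ lies between $2\vartheta/\pi$ and $\pi\vartheta/2$. It follows that $\frac14\le|h_k-h_l|\lambda_-^\gamma\le\frac74$ and $\frac56\le|\lambda_k-\lambda_l|/\lambda_+\le1$, and so
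\[
 \tfrac17\,\vartheta^{1-\gamma}\le|\Lambda_{kl}|\le4\,\vartheta^{1-\gamma}.
\]
For an odd $R\ge M^2$, take the rows $k=R^i$ and the columns $l=MR^j$ with $0\le i,j\le\log(n/M)/\log R$. The diagonal entries of this submatrix have modulus at least $M^{\gamma-1}/7$, and the others at most $4(MR^{-|i-j|})^{1-\gamma}$. If $R$ is large in terms of $\gamma$, the submatrix is strictly diagonally dominant. Hence $\tau(X)+2\ge\log(n/M)/\log R$. Together with $\tau(X)\ge1$ this proves (b).
\end{proof}

For $A^{-\gamma}$ with fixed small $\delta$ and large $n$, the least displacement rank is thus of exact order $\log^2(1/\delta)$. Approximations of the form $r(A)$ miss it by a factor that tends to infinity with $n$.

\section{Conclusion}

For Markov functions of symmetric Toeplitz matrices, the passage from rational approximation to small displacement rank used in \cite{BBL} is exact in the worst case. A bound for $D_{2m}(A)$ that depends on $A$ only through an interval containing its spectrum cannot be smaller than $E_m$. Any improvement has to use further information on $A$, and the Laplacian shows that the gain can then be unbounded. Our lower bounds concern the displacement rank of the output. They do not exclude other compact representations of $f(A)$.

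Two questions remain open. We have not determined the exact worst-case error for odd displacement rank, which would remove the ambiguity of one unit in Theorem~\ref{thm_main}. We also do not know whether Theorem~\ref{thm_lap} extends to all positive definite banded Toeplitz matrices, with a constant depending only on the bandwidth.

\end{document}
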